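# Width of a Polyhedron without Integer Points

Claude

*Autonomous unpublished manuscript*

In [6] Gomory studied the integer program

$$(1)\qquad \text{minimize } cx,\qquad Ax=b,\qquad x\ge 0 \text{ integer},$$

where $A$ is an $m\times n$ integer matrix of rank $m$, by means of a finite abelian group $G$ attached to a basis. If the basic variables may be negative, what remains is the corner problem

$$(2)\qquad \text{minimize } \sum c_it_i,\qquad \sum g_it_i=g_0,\qquad t\ge0\text{ integer}.$$

Here the $c_i$ are reduced costs and the $g_i$ generate $G$, whose order we call $D$. The faces given by a formula in [6] each come from one character of $G$, that is, from one integer combination of tableau rows. This raises the question of how much a single linear form can see.

Khinchine's flatness theorem gives a general answer: a convex body without integer points is thin in some integer direction. But its bound grows with the number of variables, whereas Gomory's approach measures a problem by its group. We show that the number of variables can be replaced by $\log D$ for (2), and by $m+\log\Delta$ for bounded problems (1), where $\Delta$ is the largest basis determinant. The loss is a power of the logarithm of these quantities.

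It follows that for any columns and positive costs in (2), and almost every right-hand side, one Gomory mixed-integer cut gives the optimum to within a factor $(\log D)^{1+o(1)}$. The exponent is best possible. We also show that $m$ cannot be omitted: with many rows the width can be of order $\sqrt\Delta$.

To treat (1) and (2) together, let $\Lambda\subseteq\mathbb Z^n$ be a lattice of rank $n-m>0$. Let $\Delta$ be the largest absolute value of a maximal minor of a basis matrix of $\Lambda$, and put

$$d=2+m+\log\Delta .$$

Logarithms are to base 2, and $C$ denotes absolute constants. We consider

$$(3)\qquad K=\{x\in\beta+\operatorname{span}\Lambda:\ l\le x\le u,\ cx\le z\}.$$

Here $\beta\in\mathbb Z^n$, the entries of $l$ and $u$ are integers or infinite, and $c,z$ are real. Let $\Lambda^*$ be the group of linear forms on $\operatorname{span}\Lambda$ that are integer on $\Lambda$. The *width* of $K$ is

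$$\min_{0\ne y\in\Lambda^*}\ \max_{x,x'\in K}\ y(x-x').$$

Our bounds contain an exponent $\alpha$, which comes from the subspace flatness theorem.

(F) *If a convex body $Q\subset\mathbb R^N$ misses a full-rank lattice $L$, there is an orthogonal projection $P$ onto a subspace of some dimension $k\ge1$ such that $PL$ is a lattice and*

$$\operatorname{vol}_k(PQ)\le (C\log^\alpha 2N)^k\det PL .$$

Reis and Rothvoss [15] proved (F) with $\alpha=3$. The recent preprint of Wang and Xue [18] gives $\alpha=1$. Everything below holds with $\alpha=3$ by published results, and with $\alpha=1$ by [18].

**THEOREM 1.** *If the set $K$ in (3) is nonempty and bounded and contains no point of $\beta+\Lambda$, then its width is at most $Cd\log^\alpha d$.*

**COROLLARY.** (a) *Suppose $Ax=b$ has an integer solution and the $m\times m$ minors of $A$ are at most $\Delta$ in absolute value. If $\{x\ge0: Ax=b,\ cx\le z\}$ is a nonempty polytope without integer points, then some integer form outside the row space of $A$ varies on it by at most $Cd\log^\alpha d$, where $d=2+m+\log\Delta$.*

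(b) *Let $B$ be an $n\times n$ integer matrix with $|\det B|=D\ge1$, and let $b$ be integer. A simplex $\{x:Bx\le b,\ cx\le z\}$ without integer points has lattice width at most*

$$(4)\qquad w(D)=C(\log 4D)(\log\log4D)^\alpha .$$

For (a) take $\Lambda=\ker A\cap\mathbb Z^n$. Up to sign, its maximal minors are those of $A$ divided by their greatest common divisor. For (b) use the variables $b-Bx$, with $\Lambda=B\mathbb Z^n$ and $m=0$.

Several remarks will place these statements among earlier work.

*First.* The dimension-free bounds for simplices of Gribanov and Chirkov [8] and of Henk, Kuhlmann and Weismantel [10] are linear in $D$ in general. Part (b) improves them exponentially. Fourier arguments on slowly growing sumsets, of the kind used by Sanders [16], can be adapted to give $O(\log^2D)$ in this case. Our proof is different.

*Second.* For general polytopes the flatness theorem gives a bound linear in the dimension [18], and Celaya, Kuhlmann, Paat and Weismantel [4] find a constraint direction of width $O(n\Delta)$. The bound in (a) is independent of $n$. For a zero-one matrix it is $m$ times a power of $\log m$.

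*Third.* A quantity of the same kind as $d$ bounds the support of an optimal solution of (1); see [1]. That support changes with $b$ and $c$, and flatness of small faces does not by itself give a flat direction for the whole polytope.

*Fourth.* The factor $\log D$ is necessary. The simplex $t\ge0$, $\sum_{i=1}^k t_i\le k-1$ contains no integer point with all coordinates odd. For $\Lambda=2\mathbb Z^k$ it has $D=2^k$ and width $(k-1)/2$. We do not know whether the factor $\log^\alpha d$ can be removed.

Theorem 1 rests on a reduction that is made once for each lattice. It says that $O(d)$ integrality conditions suffice to bring a real solution close to an integer one.

**THEOREM 2.** *There are a set $I$ of at most $4(m+\log\Delta)$ coordinates and linearly independent forms $y_1,\dots,y_p\in\Lambda^*$, with $p\le|I|$, which depend only on $\Lambda$ and have the following property. Suppose $\beta\in\mathbb Z^n$, $x\in\beta+\operatorname{span}\Lambda$, and all $y_k(x-\beta)$ are integers. Then there is an $x'\in\beta+\Lambda$ with*

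$$x'_j\in\{\lfloor x_j\rfloor,\lceil x_j\rceil\}\quad(j\notin I),\qquad |x'_i-x_i|\le C\log^\alpha d\quad(i\in I).$$

This may be compared with the exact reformulation of (2) by $O(\sqrt D)$ integer variables due to Paat, Schlöter and Weismantel [13]. Ours uses logarithmically many, at the price of a small error on $I$.

Besides (F), the proofs use four known facts. Determinants of lattices are Euclidean, and the zero lattice has determinant 1.

(W) A nonempty compact convex set in $\mathbb R^N$ without integer points has lattice width at most $CN\log^\alpha 2N$. This is the usual consequence of (F), by the inequalities of Rogers–Shephard and Bourgain–Milman and Minkowski's theorem; see [11], [15].

(V) Every $k$-dimensional central section of $[-s,s]^N$ has volume at least $(2s)^k$ (Vaaler [17]).

(B) Given finitely many $q_j\in\mathbb R^N$ of Euclidean length at most $\sqrt2$, and reals $x_j$, there are $x'_j\in\{\lfloor x_j\rfloor,\lceil x_j\rceil\}$ with $\|\sum(x'_j-x_j)q_j\|_\infty\le C\sqrt{\log2N}$. This is Banaszczyk's theorem [2] combined with the rounding argument of [12].

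(S) Sublattices $L,M$ of $\mathbb Z^n$ satisfy $\det(L\cap M)\det(L+M)\le\det L\det M$; see Grayson [7].

Write $\Lambda_I=\Lambda\cap\mathbb Z^I$ for the vectors of $\Lambda$ supported on $I$. The next lemma is the main step. Minimizing a log-determinant minus a multiple of the rank is a device from the theory of stable lattices [7], [15]. We combine it with a maximization over the set of coordinates.

**LEMMA.** *There are a set $I$ with $|I|\le4(m+\log\Delta)$, a sublattice $L\subseteq\Lambda_I$, and vectors $p_j\in\mathbb Z^I$ for $j\notin I$, such that*

(i) *$\det L\le4^{\operatorname{rank}L-\operatorname{rank}M}\det M$ for every sublattice $M\subseteq L$;*

(ii) *$e_j-p_j\in\Lambda$, and $p_j$ is within Euclidean distance $\sqrt2$ of $\operatorname{span}L$.*

*Proof.* Put

$$f(M)=\log\det M-\operatorname{rank}M,\qquad \varphi(I)=\min_{M\subseteq\Lambda_I}f(M).$$

The minimum exists because $(\det M)^2$ is a positive integer.

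We first bound $\varphi$. Extend a basis of $\Lambda_I$ to a basis of $\Lambda$. The added vectors remain independent when restricted to the coordinates outside $I$, so they have a nonzero integer maximal minor there. By the block triangular form, all maximal minors of $\Lambda_I$ are at most $\Delta$ in absolute value. The Cauchy–Binet formula gives $\det\Lambda_I\le2^{|I|/2}\Delta$. Also $\operatorname{rank}\Lambda_I\ge|I|-m$. Hence

$$\varphi(I)\le m+\log\Delta-|I|/2 .$$

Choose $I$ to maximize $\varphi(I)+|I|/4$. The empty set gives the value 0, so $|I|\le4(m+\log\Delta)$. Then choose $L\subseteq\Lambda_I$ to minimize

$$h(M)=\log\det M-2\operatorname{rank}M .$$

The inequality $h(L)\le h(M)$ is (i).

Fix $j\notin I$. By the choice of $I$,

$$\varphi(I\cup\{j\})\le\varphi(I)-\tfrac14 .$$

A lattice $M'$ attaining the left side is therefore not contained in $\mathbb Z^I$. Write $M'=M+\mathbb Zv$, where $M=M'\cap\mathbb Z^I$ and $v_j\ge1$. Let $\delta$ be the distance from $v$ to $\operatorname{span}M$, so that $\delta\ge v_j$. Since $f(M')=f(M)+\log\delta-1$, we have

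$$(5)\qquad f(M)+\log\delta\le\varphi(I)+\tfrac34 .$$

As $f(M)\ge\varphi(I)$, this gives $\delta\le2^{3/4}<2$. Thus $v_j=1$, and $v=e_j-p_j$ with $p_j\in\mathbb Z^I$. The squared distance from $p_j$ to $\operatorname{span}M$ is $\delta^2-1<2$.

It remains to show that $M$, which depends on $j$, lies in $\operatorname{span}L$. By (S) and the choice of $L$,

$$h(M\cap L)\le h(M)+h(L)-h(M+L)\le h(M).$$

If $M\cap L$ had smaller rank than $M$, this and (5) would give

$$f(M\cap L)\le f(M)-1\le\varphi(I)-\tfrac14,$$

contrary to the definition of $\varphi$. So the ranks are equal, and (ii) follows. ∎

*Proof of Theorem 2.* Take $I,L,p_j$ from the lemma. If $I$ is empty, then $\Lambda=\mathbb Z^n$ and any rounding will do. Otherwise let $N=|I|\le4d$.

We claim that every vector of $\operatorname{span}L$ is within $C\log^\alpha d$ of $L$ in the maximum norm. We may assume $L\ne0$. Suppose a translate of $Q=[-s,s]^I\cap\operatorname{span}L$ inside $\operatorname{span}L$ misses $L$. Apply (F), and let $E$ be the resulting subspace, of dimension $k$. The projection of $Q$ contains $Q\cap E$, so its volume is at least $(2s)^k$ by (V). By (i),

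$$\det PL=\det L/\det(L\cap E^\perp)\le4^k .$$

Hence $s\le C\log^\alpha2N$, which proves the claim.

Let $U$ be spanned by $L$ and the vectors $e_j-p_j$. It is spanned by vectors of $\Lambda$, and its codimension $p$ in $\operatorname{span}\Lambda$ is at most $N$. Let $y_1,\dots,y_p$ be a basis of the group of forms in $\Lambda^*$ vanishing on $U$. The hypothesis on $x$ then says that $x\in\beta+\Lambda+U$.

Let $q_j$ be the component of $p_j$ orthogonal to $\operatorname{span}L$. Its length is at most $\sqrt2$, and $e_j-q_j\in U$. Choose the integers $x'_j$, $j\notin I$, by (B), and set

$$\tilde x=x+\sum_{j\notin I}(x'_j-x_j)(e_j-q_j).$$

Outside $I$ this vector has the coordinates $x'_j$. On $I$ it differs from $x$ by at most $C\sqrt{\log 2N}$. It still lies in $\beta+\Lambda+U$, so

$$\tilde x=\beta+v+\sum_{j\notin I}\theta_j(e_j-p_j)+v',\qquad v\in\Lambda,\quad v'\in\operatorname{span}L .$$

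Comparing $j$th coordinates shows that each $\theta_j$ is an integer. Replace $v'$ by a nearest point of $L$ in the maximum norm. The result lies in $\beta+\Lambda$, and by the claim it is the required $x'$. ∎

*Proof of Theorem 1.* Delete any coordinate that vanishes identically on $\Lambda$. This lowers $m$ and preserves $\Delta$. Every coordinate is now a nonzero member of $\Lambda^*$.

Let $\rho\ge1$ be the error bound of Theorem 2. Suppose the width $\omega$ of $K$ exceeds both $54d\rho$ and three times the bound in (W) for dimensions up to $4d$. We shall find a point of $\beta+\Lambda$ in $K$.

Let $S$ be any set of at most $9d$ coordinates. For each $i\in S$ take two points of $K$ whose $i$th coordinates differ by at least $\omega$, and let $x^S$ be the average of all these points. (For empty $S$ take any point of $K$.) Then

$$(6)\qquad x^S\in K,\qquad l_i+3\rho\le x^S_i\le u_i-3\rho\quad(i\in S).$$

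Let $x^*$ minimize $cx$ over $K$, and put $\sigma=z-cx^*\ge0$. The set

$$K'=\tfrac13(x^I+x^*+K)$$

lies in $K$ and has width $\omega/3$. All its points satisfy

$$(7)\qquad l_i+\rho\le x_i\le u_i-\rho\quad(i\in I),\qquad cx\le z-\sigma/3 .$$

If $p\ge1$, the image of $K'$ under $x\mapsto(y_k(x-\beta))_{k\le p}$ has width at least $\omega/3$ with respect to $\mathbb Z^p$. By (W) there is an $x\in K'$ for which all $y_k(x-\beta)$ are integers. If $p=0$, take any $x\in K'$.

Now hold fixed the coordinates in $I$, the values $y_k(x-\beta)$, and $cx$. Let each other coordinate vary between its floor and its ceiling, subject to $x\in\beta+\operatorname{span}\Lambda$. This describes a box cut by at most $m+p+1$ equations. On passing to a vertex, we may assume that at most $m+p+1$ coordinates outside $I$ are fractional. The point still lies in $K$, since the finite bounds are integers, and it still satisfies (7).

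Apply Theorem 2 to obtain $x'\in\beta+\Lambda$. By (7) and the integrality of the bounds, $l\le x'\le u$.

To check the last inequality, put $v=x'-x\in\operatorname{span}\Lambda$. Then $\|v\|_\infty\le\rho$, and the support $S$ of $v$ has at most $|I|+m+p+1\le9d$ elements. If $cv>0$, then $x^S-3v\in K$ by (6). Its cost is at least $z-\sigma$, while $cx^S\le z$, so $cv\le\sigma/3$. In every case (7) gives $cx'\le z$. Thus $x'\in K$, a contradiction. ∎

We return to the corner problem (2), with all $c_i>0$ and $D\ge2$. Let $z(g)$ be its optimum for the right-hand side $g$. A character is a homomorphism $\chi:G\to\mathbb R/\mathbb Z$, and $\|\cdot\|$ will denote distance to the nearest integer. Represent $\chi(g_i)$ and $\chi(g)$ by $f_i$ and $f_0$ in $[0,1)$. If $f_0\ne0$, the mixed-integer cut of [5] is

$$(8)\qquad \sum_i\min\Big(\frac{f_i}{f_0},\frac{1-f_i}{1-f_0}\Big)t_i\ge1 .$$

Its $i$th coefficient is at most $\|f_i\|/\|f_0\|$. Define

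$$\lambda(\chi)=\max_i\frac{\|\chi(g_i)\|}{c_i},\qquad \gamma(g)=\max_{\chi\ne0}\frac{\|\chi(g)\|}{\lambda(\chi)} .$$

For $g\ne0$, one cut (8) together with $t\ge0$ therefore implies $ct\ge\gamma(g)$. In particular $\gamma(g)\le z(g)$. Let $w=w(D)\ge1$ be the bound (4).

**THEOREM 3.** *Let $g_1,\dots,g_n$ generate an abelian group $G$ of order $D\ge2$, and let all $c_i$ be positive.*

(a) *Some character $\chi\ne0$ has $\lambda(\chi)\le2w/R$, where $R=\max_g z(g)$.*

(b) *For every integer $M\ge2$, all but at most $4D/M$ elements $g\in G$ satisfy*

$$z(g)\le50M^3w\,\gamma(g).$$

Letting $M$ grow slowly with $D$ gives the factor $(\log D)^{1+o(1)}$ announced above, for all but $o(D)$ right-hand sides.

*Proof.* (a) Let $J=\{i:c_i<R/(2w)\}$. For $i\notin J$ every character satisfies $\|\chi(g_i)\|\le2wc_i/R$. If the $g_i$ with $i\in J$ generate a proper subgroup, take a nonzero character vanishing on it.

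Otherwise the lattice of their relations has index $D$ in $\mathbb Z^J$, and the simplex $\{t\in\mathbb R^J_+:ct\le R/2\}$ misses one of its cosets. Theorem 1 gives a nonzero dual vector $y$ with

$$|y_i|\le2wc_i/R<1\qquad(i\in J).$$

Then $g_i\mapsto y_i \pmod 1$ defines the required nonzero character.

(b) If $D<M$, let $\Gamma$ be the group of all characters. Otherwise let $\lambda_0$ be the least number such that the characters with $\lambda(\chi)\le\lambda_0$ generate a group of order at least $M$, and let $\Gamma$ be generated by those with $\lambda(\chi)<\lambda_0$. In both cases the common kernel $H$ of $\Gamma$ has index $q=|\Gamma|<M$. We reach $g$ by first reaching its coset modulo $H$ and then moving within $H$.

For $g\notin H$, let $s$ be least such that $H$ and the $g_i$ with $c_i\le s$ generate a subgroup containing $g$. The coset of $g$ is reached in fewer than $q$ steps of cost at most $s$. Some character vanishes on all $g_i$ with $c_i<s$ but not on $g$. A suitable multiple $\chi$ of it has $\|\chi(g)\|\ge1/3$ and $\lambda(\chi)\le1/(2s)$. So $\gamma(g)\ge2s/3$, and the coset is reached at cost at most $\frac32M\gamma(g)$. This finishes the case $H=0$. Assume from now on that $H\ne0$, so that $\lambda_0$ is defined.

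The sums of at most $M$ characters with $\lambda(\chi)\le\lambda_0$ form a set $X$ with $|X|\ge M$, and $\lambda\le M\lambda_0$ on $X$. The function $\sum_{\chi\in X}e^{2\pi i\chi(g)}$ has mean square modulus $|X|$ over $G$. Its real part exceeds $|X|/2$ whenever $\|\chi(g)\|<1/6$ for all $\chi\in X$. Hence, with at most $4D/M$ exceptions,

$$(9)\qquad \gamma(g)\ge\frac1{6M\lambda_0}.$$

It remains to bound $z$ on $H$. Now let $J=\{i:c_i<1/\lambda_0\}$, and let $G_J$ be generated by the corresponding $g_i$. A character vanishing on $G_J$ has $\lambda\le\lambda_0/2$ and so belongs to $\Gamma$. Thus $H\subseteq G_J$.

Write $g(t)=\sum_{i\in J}t_ig_i$. Let $T$ consist of the nonzero $t\in\mathbb Z^J_+$ with $\sum t_i\le q$ and $g(t)\in H$. This set contains the vectors $qe_i$, and it generates the lattice $\{t\in\mathbb Z^J:g(t)\in H\}$. Indeed, we can make $t$ nonnegative by adding vectors $qe_i$, and any $q$ elements of $G/H$ have a nonempty subsequence with sum zero.

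Apply (a) to $H$, with generators $g(t)$ and costs $ct<q/\lambda_0$ for $t\in T$. Let $R_H$ be the largest optimum of that problem, so that $z\le R_H$ on $H$. We obtain a character $\psi\ne0$ of $H$ and reals $\psi_t\equiv\psi(g(t))$ with $|\psi_t|\le2w\,ct/R_H$.

Suppose $R_H\ge8wq^2/\lambda_0$. Then $|\psi_t|<1/(4q)$ for all $t\in T$. The number

$$q\psi_t-\sum_i t_i\psi_{qe_i}$$

is an integer of absolute value less than $1/2$, so it is zero. Put $y_i=\psi_{qe_i}/q$. Then $yt=\psi_t$ on $T$, and hence $yt\equiv\psi(g(t))$ whenever $g(t)\in H$. So $g_i\mapsto y_i$ defines a character of $G_J$ extending $\psi$. Extend it to a character $\chi$ of $G$.

For $i\in J$ we have $|y_i|\le\lambda_0c_i/4$. For $i\notin J$ we have $\|\chi(g_i)\|\le\lambda_0c_i/2$. Thus $\chi\in\Gamma$, although $\chi$ does not vanish on $H$. This contradiction shows that $R_H<8wM^2/\lambda_0$. When (9) holds we conclude that

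$$z(g)\le\tfrac32M\gamma(g)+48M^3w\,\gamma(g)\le 50M^3w\,\gamma(g).\qquad∎$$

Neither the logarithm nor the exceptional right-hand sides can be avoided, even if all cuts (8) are used together.

For the logarithm, take $G=(\mathbb Z/2)^k$, where the cuts (8) are the inequalities in the corollary of [6]. Choose $8k$ independent uniform columns of cost 1. By Hoeffding's inequality, a given nonzero character is nonzero on fewer than $2k$ of them with probability at most $e^{-k}$. So for some choice every nonzero character is nonzero on at least $2k$ columns. The point $t_i=1/(2k)$ then satisfies every cut (8) and has cost 4. But at most $(80e)^{k/10}<D^{4/5}$ right-hand sides have $z(g)\le k/10$.

For the exceptions, take $G=\mathbb Z/D$, columns 2 and 3 of cost 1, and $g=1$. Then $z(g)>D/3$. By symmetry we may assume $f_0\le1/2$ in (8). If $f_0\le1/4$, the first coefficient is at least $2/3$. Otherwise the two coefficients sum to at least $\|2f_0\|+\|3f_0\|\ge f_0>1/4$. So $t=(4,4)$ satisfies all the cuts. Unbounded gaps of this kind are known for the continuous corner relaxation [3].

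Last, we show that logarithmic width is a local phenomenon, which fails when many sign conditions on basic variables are kept. The example starts from the transpose of a matrix with two nonzero entries per column, the class that Gomory connected with matching. It uses the Escher walls of Lovász and Schrijver; see Reed [14].

**THEOREM 4.** *For every $k\ge1$ and even $r\ge4$ there is an integer system $Ax=b$ with $m\le2kr^2$ independent equations and all $m\times m$ minors at most $4kr^22^k$ in absolute value, having the following properties. It is solvable in integers, and its nonnegative solutions form a polytope of width at least $kr/16$ without integer points.*

*Proof.* Take the grid graph on the points $(i,j)$, $1\le i,j\le r$, and add an edge from $(1,j)$ to $(r,r+1-j)$ for each $j$. All degrees are at most 4. An added edge joins points with the same parity of $i+j$, so a cycle is odd exactly when it uses an odd number of added edges. The graph is embedded in a Möbius band, and its odd cycles are the one-sided ones. Any two of them therefore meet.

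There are nevertheless $r/2$ edge-disjoint odd cycles. For $j\le r/2$, follow grid lines through

$$(1,j),\quad(j,j),\quad(j,r+1-j),\quad(r,r+1-j),$$

and return by the added edge.

Let $(V,E)$ consist of $k$ disjoint copies of this graph, and put $\tau=kr/2$. Consider the inequalities

$$(10)\qquad x\ge0,\qquad x_u+x_v\ge1\quad(uv\in E),\qquad \sum_{uv\in E}(x_u+x_v-1)\le\tau-1 .$$

Adding slack variables gives $|E|+1\le2kr^2$ independent equations. Their integer solutions, with signs ignored, correspond to the points $x\in\mathbb Z^V$.

For integer $x$, the sum of $x_u+x_v-1$ around an odd cycle is odd. There are $\tau$ edge-disjoint odd cycles, so (10) has no integer solution. On the other hand, (10) is satisfied by the point with all coordinates $1/2$, and by each point obtained from it by raising one coordinate by $(\tau-1)/4$. Every nonzero integer form thus varies by at least $(\tau-1)/4\ge kr/16$.

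A nonzero minor of the edge-vertex incidence matrix is $\pm2^s$, where $s$ is at most the largest number of vertex-disjoint odd cycles [9]. Here $s\le k$. The coefficients of the last inequality of (10) are nonnegative and sum to $2|E|$. Expanding along that row bounds every minor by $2|E|2^k\le4kr^22^k$. ∎

With $r=4$ the width is of order $m+\log\Delta$, so part (a) of the corollary is also sharp up to the factor $\log^\alpha d$. With $k=1$ it is at least $\sqrt\Delta/46$. Hence any bound for all polytopes in terms of $\Delta$ alone, of the kind sought in [4] and [10], must grow at least as fast as $\sqrt\Delta$, while for simplices the true order is $(\log\Delta)^{1+o(1)}$.

When $\log m\ll\log\Delta\ll m$, Theorems 1 and 4 place the largest width between the orders $\sqrt{m\log\Delta}$ and $m\log^\alpha m$. We have not closed this gap.

## References

1. I. Aliev, J. A. De Loera, F. Eisenbrand, T. Oertel and R. Weismantel, *The support of integer optimal solutions,* SIAM J. Optim. **28** (2018), 2152–2157.

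2. W. Banaszczyk, *Balancing vectors and Gaussian measures of n-dimensional convex bodies,* Random Structures Algorithms **12** (1998), 351–360.

3. A. Basu, P. Bonami, G. Cornuéjols and F. Margot, *On the relative strength of split, triangle and quadrilateral cuts,* Math. Program. **126** (2011), 281–314.

4. M. Celaya, S. Kuhlmann, J. Paat and R. Weismantel, *Proximity and flatness bounds for linear integer optimization,* Math. Oper. Res. **49** (2024), 2446–2467.

5. R. E. Gomory, *An algorithm for the mixed integer problem,* Report RM-2597, RAND Corporation, 1960.

6. ———, *Faces of an integer polyhedron,* Proc. Natl. Acad. Sci. **57** (1967), 16–18.

7. D. R. Grayson, *Reduction theory using semistability,* Comment. Math. Helv. **59** (1984), 600–634.

8. D. V. Gribanov and A. Yu. Chirkov, *The width and integer optimization on simplices with bounded minors of the constraint matrices,* Optim. Lett. **10** (2016), 1179–1189.

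9. J. W. Grossman, D. M. Kulkarni and I. E. Schochetman, *On the minors of an incidence matrix and its Smith normal form,* Linear Algebra Appl. **218** (1995), 213–224.

10. M. Henk, S. Kuhlmann and R. Weismantel, *On lattice width of lattice-free polyhedra and height of Hilbert bases,* SIAM J. Discrete Math. **36** (2022), 1918–1942.

11. R. Kannan and L. Lovász, *Covering minima and lattice-point-free convex bodies,* Ann. of Math. **128** (1988), 577–602.

12. L. Lovász, J. Spencer and K. Vesztergombi, *Discrepancy of set-systems and matrices,* European J. Combin. **7** (1986), 151–160.

13. J. Paat, M. Schlöter and R. Weismantel, *The integrality number of an integer program,* Math. Program. **192** (2022), 271–291.

14. B. Reed, *Mangoes and blueberries,* Combinatorica **19** (1999), 267–296.

15. V. Reis and T. Rothvoss, *The subspace flatness conjecture and faster integer programming,* Proc. 64th IEEE Symposium on Foundations of Computer Science, 2023, pp. 974–988.

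16. T. Sanders, *A Freĭman-type theorem for locally compact abelian groups,* Ann. Inst. Fourier **59** (2009), 1321–1335.

17. J. D. Vaaler, *A geometric inequality with applications to linear forms,* Pacific J. Math. **83** (1979), 543–553.

18. J. Wang and F. Xue, *The flatness and subspace flatness conjectures,* preprint, arXiv:2612.28987, 2026.
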